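# Which splittings of the tolerance are admissible in sequential approximate optimality conditions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential approximate optimality conditions split a tolerance among the $p$ terms of a convex sum. We study the set of all splittings that certify a given approximate subgradient, for proper lower semicontinuous convex terms and without constraint qualifications. In a reflexive Banach space it is a compact convex subset of a simplex. On $\mathbb R^n$, every nonempty compact convex subset occurs if and only if $n\ge p-1$. Far fewer variables suffice for approximation: for $p\ge3$, $1\le n\le p/2$ and $1\le q\le 2$, the worst-case Hausdorff error in the $\ell_q$ norm is
$$\min\{1,\ \log(ep/n)/n\}^{1-1/q}$$
up to absolute constants. The results apply to constrained convex vector minimization for each fixed scalarizing weight.

**AMS subject classifications (2020):** Primary 90C25, 49J52; Secondary 90C29, 41A46.

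**Keywords:** Approximate subdifferential; Sequential optimality conditions; Vector optimization; Gelfand widths.

## 1 Introduction

The approximate subdifferential of a sum is computed by sharing the tolerance among the summands. Hiriart-Urruty [9] gave the rule under a qualification condition. Without one, the classical formulas involve closures [10, 16], and Borwein, Burachik, and Yao [2] related the removal of these closures to a zero duality gap. Thibault [14] replaced closures by limits of subgradients at nearby points.

Moustaid et al. [12] obtained a sequential rule in which the share of each summand stays fixed along the sequences. Ed-dahdah, Laghdir, Echchaabaoui, and Mabrouk [5] used it to characterize the weakly and properly $\varepsilon$-efficient solutions of problems of the form
$$(P)\qquad \min f(x)\quad\text{subject to}\quad h_i(x)\in -Z_i^+,\quad i=1,\dots,p-1 .$$
Their conditions distribute the scalarized tolerance $\langle y^*,\varepsilon\rangle$ between the objective and the constraints.

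These results say that some splitting works. We ask which splittings work, and how the number of decision variables restricts the answer. We know of no earlier study of this question.

Normalize the tolerance to $1$, so that the admissible splittings form a subset $S$ of the simplex in $\mathbb R^p$. For problems in $n\ge1$ variables we prove the following.

- If $r$ of the shares are not uniquely determined, then $\dim S\ge r-n$ (Theorem 4).
- Every nonempty compact convex subset of the simplex is such a set $S$ exactly when $n\ge p-1$ (Theorem 5).
- For $p\ge3$ and $n\le p/2$, the worst-case error in approximating a convex subset by such sets has the order of the Gelfand width of the $\ell_1$ ball in $\ell_q$, $1\le q\le2$ (Theorem 6).

Thus exact realization needs $p-1$ variables, whereas a fixed small Euclidean accuracy needs a number of order $\log p$.

The upper bound in Theorem 6 uses the subspaces of Kashin [11] and Garnaev and Gluskin [8]. The main point is the lower bound. The known lower bound for Gelfand widths concerns one linear map that must serve the whole ball. Here the data are arbitrary convex functions, chosen after the target set is known. Our proof combines the volume comparison of Foucart, Pajor, Rauhut, and Ullrich [7] with a fooling-set argument in the spirit of lower bounds for extended formulations [15]. The dimension count in Theorem 4 is related to arguments of Dubins [4] and of Shapley–Folkman type [1].

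Section 2 collects the tools. Section 3 describes the admissible splittings without limits, and Section 4 proves the main results. Section 5 applies them to $(P)$ and gives an example.

## 2 Notations, definitions, and preliminaries

Let $X$ be a real reflexive Banach space and $p\ge2$. Let $k_1,\dots,k_p:X\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous. Put $F:=\sum_i k_i$, and fix $\bar x\in\operatorname{dom}F$ and $x^*\in X^*$. We write $\delta_C$ for the indicator function of $C$ and
$$\partial_\tau k(\bar x):=\{e^*\in X^*: k(x)\ge k(\bar x)+\langle e^*,x-\bar x\rangle-\tau\ \text{ for all }x\in X\}.$$

If $k$ is proper, convex, and lower semicontinuous, $\bar x\in\operatorname{dom}k$ and $\tau>0$, this set is nonempty. Its support function is [16, Theorem 2.4.11]
$$u\longmapsto\inf_{t>0}\ t\,[k(\bar x+u/t)-k(\bar x)+\tau].\tag{1}$$

Let $\Delta:=\{\eta\in\mathbb R^p_+:\sum_i\eta_i=1\}$. We denote by $\mathbf 1$ the vector of ones, by $\mathbf e_i$ the unit vectors, and by $a\odot b$ the coordinatewise product. The Hausdorff distance in the $\ell_q$ norm is $d_q$. Dividing the data by a positive tolerance reduces that tolerance to $1$.

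**Definition 1.** A vector $\eta\in\Delta$ is an *admissible splitting* if there are $x_{i,\nu}\in\operatorname{dom}k_i$ and $x^*_{i,\nu}\in\partial_{\eta_i}k_i(x_{i,\nu})$ such that, as $\nu\to\infty$,
$$\|x_{i,\nu}-\bar x\|\to0,\qquad \Big\|\sum_i x^*_{i,\nu}-x^*\Big\|\to0,\qquad k_i(x_{i,\nu})-\langle x^*_{i,\nu},x_{i,\nu}-\bar x\rangle\to k_i(\bar x).$$
The set $S$ of all admissible splittings is the *splitting set* of the data. The class of nonempty splitting sets with $X=\mathbb R^n$, $n\ge1$, is denoted by $\mathcal S(n,p)$.

We use three known results.

**Theorem 1** ([12]; see [5, Theorem 2]). One has $x^*\in\partial_1F(\bar x)$ if and only if $S\ne\emptyset$.

**Theorem 2** ([8, 11]). There is an absolute constant $C_0$ such that, for integers $1\le m<N$, some $m\times N$ matrix $G$ satisfies
$$\|z\|_2\le C_0\sqrt{\log(eN/m)/m}\ \|z\|_1\qquad\text{for all }z\in\ker G.$$

**Lemma 1** ([7]). For integers $1\le\ell<m$, there are at least $(m/(4\ell))^{\ell/2}$ subsets of $\{1,\dots,m\}$ of cardinality $\ell$ whose pairwise intersections have fewer than $\ell/2$ elements.

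## 3 A description of the admissible splittings without limits

We begin with a variant of the Brøndsted–Rockafellar theorem [3] that keeps a prescribed share.

**Lemma 2.** Let $k$ be proper, convex, and lower semicontinuous, with $\bar x\in\operatorname{dom}k$. Let $\tau\ge0$ and $\mu>0$, with $\mu<\tau$ if $\tau>0$. For each $v^*\in\partial_{\tau+\mu}k(\bar x)$ there are $e\in\operatorname{dom}k$ and $e^*\in\partial_\tau k(e)$ such that
$$\|e-\bar x\|\le\sqrt\mu,\qquad\|e^*-v^*\|\le\sqrt\mu,\qquad|k(e)-\langle e^*,e-\bar x\rangle-k(\bar x)|\le2\mu .$$

*Proof.* Put $\varphi(x):=k(x)-k(\bar x)-\langle v^*,x-\bar x\rangle$. Then $\varphi(\bar x)=0$ and $\varphi\ge-\tau-\mu$.

Let $\tau=0$. Ekeland's principle gives a point $e$ with $\varphi(e)\le0$ and $\|e-\bar x\|\le\sqrt\mu$ that minimizes $\varphi+\sqrt\mu\|\cdot-e\|$. The sum rule gives $e^*\in\partial k(e)$ with $\|e^*-v^*\|\le\sqrt\mu$. The last quantity in the statement equals $|\varphi(e)-\langle e^*-v^*,e-\bar x\rangle|\le2\mu$.

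Let $\tau>0$. If $\varphi+\sqrt\mu\|\cdot-\bar x\|\ge-\tau$, the approximate sum rule with a continuous summand gives $e^*\in\partial_\tau k(\bar x)$ with $\|e^*-v^*\|\le\sqrt\mu$. Take $e=\bar x$.

Otherwise some $z$ satisfies $\varphi(z)+\sqrt\mu\|z-\bar x\|<-\tau$. Hence $\|z-\bar x\|<\sqrt\mu$ and $\varphi(z)<-\mu$. A finite lower semicontinuous convex function on a segment is continuous, so $\varphi(e)=-\mu$ for some $e\in[\bar x,z]$. Then $\varphi\ge\varphi(e)-\tau$, and $e^*=v^*$ works. □

**Theorem 3.** A vector $\eta\in\Delta$ is admissible if and only if
$$\langle x^*,u\rangle\le\sum_{i=1}^p t_i\,[k_i(\bar x+u/t_i)-k_i(\bar x)+\eta_i]\quad\text{for all }u\in X,\ t\in(0,\infty)^p.\tag{2}$$
In particular, $S$ is compact and convex.

*Proof.* If $\eta$ is admissible, then
$$k_i(\bar x+u/t_i)\ge k_i(x_{i,\nu})-\langle x_{i,\nu}^*,x_{i,\nu}-\bar x\rangle+\langle x_{i,\nu}^*,u\rangle/t_i-\eta_i .$$
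Multiplying by $t_i$, summing, and letting $\nu\to\infty$ gives (2).

Conversely, assume (2). By (1) and separation, $x^*$ lies in the weak\* closure of the convex set $\sum_i\partial_{\eta_i+\mu}k_i(\bar x)$ for every $\mu>0$. By reflexivity, it lies in the norm closure. Choose a sum within $\mu$ of $x^*$, apply Lemma 2 to each term, and let $\mu\to0$.

Finally, (2) is a family of closed affine inequalities in $\eta$. □

In finite dimension, restriction to a subspace removes the need for a qualification condition. Put
$$X_0:=\operatorname{span}(\operatorname{dom}F-\bar x),\qquad \hat k_i(u):=k_i(\bar x+u)-k_i(\bar x)\quad(u\in X_0).$$

**Lemma 3.** Let $X=\mathbb R^n$. A vector $\eta\in\Delta$ is admissible if and only if there are $\xi_i\in\partial_{\eta_i}\hat k_i(0)\subset X_0^*$ with $\sum_i\xi_i=x^*|_{X_0}$.

*Proof.* Such $\xi_i$ give (2) for $u\in X_0$. If the right side of (2) is finite, then $\bar x+u/\max_it_i\in\operatorname{dom}F$, so $u\in X_0$. Hence (2) holds for all $u$.

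Conversely, apply (1) and (2) on $X_0$. For $0<\mu\le1$ we obtain $\xi_i^\mu\in\partial_{\eta_i+\mu}\hat k_i(0)$ whose sum is within $\mu$ of $x^*|_{X_0}$. The set $\operatorname{dom}F-\bar x$ has an interior point $u_0$ in $X_0$. All $\hat k_i$ are therefore bounded above by some $c$ on a ball of radius $R>0$ about $u_0$. This gives
$$\langle\xi_i^\mu,u_0\rangle+R\|\xi_i^\mu\|\le c+2 .$$
Summing over $i$ shows that the $\xi_i^\mu$ are bounded. Any cluster point as $\mu\to0$ has the required properties. □

For $X=\mathbb R^n$ and each $P\in S$, fix vectors $\xi_i(P)$ as in Lemma 3. Each set $\{(\tau,\xi):\xi\in\partial_\tau\hat k_i(0)\}$ is convex and is preserved by increasing $\tau$. Lemma 3 therefore gives the following *mixing property*.

> **(M)** Let $\theta_1,\dots,\theta_p$ be finitely supported probability measures on $S$ such that $\sum_i\sum_P\theta_i(P)\xi_i(P)=x^*|_{X_0}$. Then $S$ contains every $\eta\in\Delta$ with $\eta_i\ge\sum_P\theta_i(P)P_i$ for all $i$.

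Different summands may use different measures, subject to at most $n$ linear equations. All our lower bounds come from this fact.

## 4 Exact and approximate realization of convex sets

For $\eta\in\mathbb R^p$, write $\eta':=(\eta_1,\dots,\eta_{p-1})$.

**Lemma 4.** Let $K\subset\Delta$ be nonempty, compact, and convex. Let $\Phi$ be an $n\times(p-1)$ matrix, with columns $\phi_i$, whose row space contains $\mathbf 1$. Put $\hat K:=\operatorname{conv}(K\cup\{2\mathbf e_1\})$ and
$$k_i:=\delta_{\{x:\langle\phi_i,x\rangle\le1\}}\quad(i<p),\qquad k_p(x):=\max_{\zeta\in\hat K}\,[-\langle\Phi\zeta',x\rangle-\zeta_p].$$
For $\bar x=0$ and $x^*=0$, the splitting set is
$$S=\Delta\cap\big(K+(\ker\Phi\times\{0\})\big).\tag{3}$$

*Proof.* Here $X_0=\mathbb R^n$, $k_p(0)=0$, and $\partial_\tau k_i(0)=[0,\tau]\phi_i$ for $i<p$. The function $\xi\mapsto\min\{\zeta_p:\zeta\in\hat K,\ -\Phi\zeta'=\xi\}$ is convex and lower semicontinuous, and its conjugate is $k_p$. Therefore
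$$\partial_\tau k_p(0)=\{-\Phi\zeta':\zeta\in\hat K,\ \zeta_p\le\tau\}.$$

By Lemma 3, $\eta\in\Delta$ is admissible exactly when there are $a\in\mathbb R^{p-1}$ and $\zeta\in\hat K$ with
$$0\le a\le\eta',\qquad\zeta_p\le\eta_p,\qquad\Phi a=\Phi\zeta'.$$
Since $\mathbf 1$ is in the row space, $a$ and $\zeta'$ have equal coordinate sums. Thus $\sum_i\zeta_i\le\sum_i\eta_i=1$. On $\hat K$ the coordinate sum is at least $1$, with equality only on $K$. Hence $\zeta\in K$, $a=\eta'$, and $\zeta_p=\eta_p$. This proves one inclusion in (3). For the other, take $a=\eta'$. □

**Lemma 5.** Let $S\in\mathcal S(n,p)$ and $P,Q\in S$. There is a subspace $E\subset\mathbb R^p$ of dimension at least $p-n$ with the following property. If $z\in E$ and $\|z\|_\infty\le1$, then $S$ contains every $\eta\in\Delta$ with
$$\eta\ge\zeta(z):=\tfrac12(P+Q)+\tfrac12\,z\odot(P-Q).$$

*Proof.* Let $E:=\{z:\sum_iz_i(\xi_i(P)-\xi_i(Q))=0\}$. Apply (M), with $\theta_i$ giving mass $(1+z_i)/2$ to $P$ and $(1-z_i)/2$ to $Q$. □

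**Theorem 4.** Let $S\in\mathcal S(n,p)$, and suppose that exactly $r$ coordinates are nonconstant on $S$. Then
$$\dim S\ge r-n .$$
For every $1\le n\le p-1$, equality is attained with $r=p$.

*Proof.* The set $S-S$ has nonempty interior in its span, so finitely many proper subspaces of that span cannot cover it. We may thus choose $P,Q\in S$ that differ in all $r$ nonconstant coordinates. Take $E$ from Lemma 5.

Suppose that the coordinate sum of $\zeta(z)$ differs from $1$ for some $z\in E$ with $\|z\|_\infty\le1$. After changing the sign of $z$, that sum is $1-\gamma$ with $\gamma>0$. Then $\zeta(z)+\gamma\Delta\subset S$, and $\dim S=p-1\ge r-n$.

Otherwise all these points $\zeta(z)$ belong to $S$. The map $z\mapsto z\odot(P-Q)$ has a kernel of dimension $p-r$. Hence $\dim S\ge(p-n)-(p-r)=r-n$.

For equality, use Lemma 4 with $\Phi$ of rank $n$. Let $K$ be a segment in the relative interior of $\Delta$ on which no coordinate is constant. Its direction is not in $\ker\Phi\times\{0\}$, so (3) has dimension $1+(p-1-n)$. □

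For $1\le q\le2$, define the worst-case error
$$\mathcal E_q(n,p):=\sup_K\ \inf_{S\in\mathcal S(n,p)}d_q(K,S),$$
where $K$ ranges over the nonempty compact convex subsets of $\Delta$.

**Theorem 5.** Every nonempty compact convex subset of $\Delta$ belongs to $\mathcal S(n,p)$ if and only if $n\ge p-1$. If $1\le n\le p-2$ and $1\le q\le2$, then
$$\mathcal E_q(n,p)\ge\frac{(p-1-n)^{1/q}}{20p}.\tag{4}$$

*Proof.* For $n\ge p-1$, use Lemma 4 with an injective $\Phi$. It remains to prove (4).

Let $j:=p-1-n\ge1$, so that $p\ge3$. Let $v\in\mathbb R^p$ have its first $\lfloor p/2\rfloor$ entries equal to $1/p$, and let its other entries be equal to one another, with $\sum_iv_i=0$. Then $1/(2p)\le|v_i|\le1/p$ and $v_{p-1}=v_p$. Put
$$c:=\mathbf 1/p,\qquad K:=[c-v,\,c+v].$$

Let $S\in\mathcal S(n,p)$ and $D:=d_q(K,S)$. Choose $P,Q\in S$ within $D$ of $c+v$ and $c-v$, respectively, and take $E$ from Lemma 5.

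The subspace $E\cap\mathbf 1^\perp$ has dimension at least $j$. An extreme point $z$ of its intersection with $[-1,1]^p$ therefore has at least $j$ coordinates equal to $\pm1$. Changing its sign if necessary, assume that $\gamma:=1-\sum_i\zeta_i(z)\ge0$.

Both $\zeta(z)+\gamma\mathbf e_{p-1}$ and $\zeta(z)+\gamma\mathbf e_p$ lie in $S$. Every $\eta\in S$ satisfies $|\eta_{p-1}-\eta_p|\le2D$, so $\gamma\le2D$. We also have
$$\|\zeta(z)-c-z\odot v\|_q\le2D .$$
Since $\zeta(z)+\gamma\mathbf e_p$ is within $D$ of a point $c+\lambda v$ of $K$, it follows that
$$\|(z-\lambda\mathbf 1)\odot v\|_q\le5D .$$

As $\sum_i z_i=0$, Hölder's inequality gives $\|\lambda\mathbf 1\|_q\le\|z-\lambda\mathbf 1\|_q$. Hence $\|z-\lambda\mathbf 1\|_q\ge\|z\|_q/2\ge j^{1/q}/2$, and so $5D\ge j^{1/q}/(4p)$. □

To obtain the logarithmic factor, we compare many splittings at once. For $s\in[0,1]^p$ and $P\in S$, put
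$$g_s(P):=\max_{\eta\in S}\langle s,\eta\rangle-\langle s,P\rangle .$$

**Lemma 6.** Let $S\in\mathcal S(n,p)$, $s^1,\dots,s^M\in[0,1]^p$, and $\beta>0$. Suppose that for all $a\ne b$ there are $P,Q\in S$ with
$$\|(s^a-s^b)\odot(P-Q)\|_1\ge\beta+g_{s^a}(P)+g_{s^a}(Q)+g_{s^b}(P)+g_{s^b}(Q).\tag{5}$$
Then $M\le(1+4/\beta)^{n+1}$.

*Proof.* We may assume $M\ge2$. Let $\mathcal P\subset S$ be a finite set containing one pair as in (5) for each $a\ne b$. Embed $X_0^*$ in $\mathbb R^n$ and put $\tilde\xi_i(P):=(\xi_i(P),P_i)\in\mathbb R^{n+1}$. The sum $\kappa:=\sum_i\tilde\xi_i(P)$ does not depend on $P$.

Fix $s=s^a$ and consider the linear program
$$\max\ \sum_i\sum_{P\in\mathcal P}\theta_i(P)s_iP_i\quad\text{subject to}\quad\sum_i\sum_{P\in\mathcal P}\theta_i(P)\tilde\xi_i(P)=\kappa,$$
where the $\theta_i$ are probability measures on $\mathcal P$. It is feasible, since all $\theta_i$ may be taken equal. By (M), its value is at most $\max_{\eta\in S}\langle s,\eta\rangle$. Linear programming duality gives $w^a\in\mathbb R^{n+1}$ such that
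$$\sum_i\max_{P\in\mathcal P}\big[s_iP_i+\langle w^a,\tilde\xi_i(P)\rangle\big]-\langle w^a,\kappa\rangle\le\max_{\eta\in S}\langle s,\eta\rangle .$$

Let $\rho_i(P)\ge0$ be the $i$th maximum minus the value of its bracket at $P$. The last inequality says that $\sum_i\rho_i(P)\le g_s(P)$. Since $|\rho_i(P)-\rho_i(Q)|\le\rho_i(P)+\rho_i(Q)$, all $P,Q\in\mathcal P$ satisfy
$$\sum_i\big|s_i^a(P_i-Q_i)+\langle w^a,\tilde\xi_i(P)-\tilde\xi_i(Q)\rangle\big|\le g_{s^a}(P)+g_{s^a}(Q).\tag{6}$$

Define a seminorm on $\mathbb R^{n+1}$ by
$$N(w):=\max_{P,Q\in\mathcal P}\sum_i|\langle w,\tilde\xi_i(P)-\tilde\xi_i(Q)\rangle| .$$
We have $\|s^a\odot(P-Q)\|_1\le\langle s^a,P\rangle+\langle s^a,Q\rangle$, so (6) gives
$$N(w^a)\le2\max_{\eta\in S}\langle s^a,\eta\rangle\le2 .$$
For $a\ne b$, apply (6) to both indices at the pair in (5). The triangle inequality gives $N(w^a-w^b)\ge\beta$.

Pass to the quotient by the kernel of $N$, which has dimension at most $n+1$. The open balls of radius $\beta/2$ about the $w^a$ are disjoint and lie in the ball of radius $2+\beta/2$. Comparing volumes proves the claim. □

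We can now prove the main result.

**Theorem 6.** There are absolute constants $c_1,c_2>0$ such that, for $p\ge3$, $1\le n\le p/2$, and $1\le q\le2$,
$$c_1\min\Big\{1,\frac{\log(ep/n)}n\Big\}^{1-1/q}\le\mathcal E_q(n,p)\le c_2\min\Big\{1,\frac{\log(ep/n)}n\Big\}^{1-1/q}.$$

*Proof.* Put $L:=\log(ep/n)$.

*Upper bound.* The set (3) contains $K$, and both sets lie in $\Delta$. Hence $\mathcal E_q\le2$, which settles $n=1$.

For $n\ge2$, form $\Phi$ from the row $\mathbf 1$ and the matrix $G$ of Theorem 2 with $m=n-1$ and $N=p-1$. Note that $\log(eN/m)/m\le4L/n$. Each point of (3) differs from a point of $K$ by some $(z,0)$ with $z\in\ker G$ and $\|z\|_1\le2$. By interpolation,
$$\|z\|_q\le\|z\|_1^{2/q-1}\|z\|_2^{2-2/q}\le2\,(4C_0^2L/n)^{1-1/q}.$$

*Lower bound for $L<20$.* In the stated range, $p-1-n\ge p/4$. So (4) gives $\mathcal E_q\ge p^{1/q-1}/80$. This suffices because $L/n\le20e^{19}/p$.

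*Lower bound for $L\ge20$.* Put $m:=\lfloor p/2\rfloor$ and $\ell:=\lceil20n/L\rceil$. Then $\ell\le n<m$ and
$$\log\frac m{4\ell}\ge\log\frac p{12n}\ge\frac L2 .$$
Lemma 1 gives sets $T_1,\dots,T_M\subset\{1,\dots,m\}$ of cardinality $\ell$, with pairwise intersections smaller than $\ell/2$, such that
$$\log M\ge\ell L/4\ge5n>(n+1)\log9.\tag{7}$$

Let $\chi_a\in\mathbb R^m$ be the characteristic vector of $T_a$. Adding a zero coordinate when $p$ is odd, define
$$\eta^{ab}:=\frac1{2\ell}(\chi_a,\chi_b),\qquad s^a:=(\chi_a,\chi_a),\qquad K:=\operatorname{conv}\{\eta^{ab}:a\ne b\}\subset\Delta .$$
The points $\eta^{aa}$ are omitted from the list of generators, and so $\max_{\eta\in K}\langle s^a,\eta\rangle\le3/4$.

Fix $a\ne b$ and put $\omega:=|T_a\cap T_b|/\ell$. Each of $s^a,s^b$ takes the value $(1+\omega)/2$ at each of $\eta^{ab},\eta^{ba}$. Moreover,
$$\|(s^a-s^b)\odot(\eta^{ab}-\eta^{ba})\|_1=2-2\omega .$$

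Suppose that some $S\in\mathcal S(n,p)$ satisfies
$$\alpha:=(4\ell)^{1-1/q}d_q(K,S)\le1/20 .$$
Choose $P,Q\in S$ within $d_q(K,S)$ of $\eta^{ab},\eta^{ba}$. The vectors $s^a$, $s^b$, and $s^a-s^b$ have entries in $[-1,1]$ and at most $4\ell$ nonzero entries.

By Hölder's inequality, the left side of (5) is at least $2-2\omega-2\alpha$. Each of the four gaps in (5) is at most
$$\tfrac34+\alpha-\big(\tfrac{1+\omega}2-\alpha\big)=\tfrac14-\tfrac\omega2+2\alpha .$$
The left side therefore exceeds their sum by at least $1-10\alpha\ge1/2$. Lemma 6 gives $M\le9^{n+1}$, contrary to (7).

Hence $\mathcal E_q(n,p)\ge(4\ell)^{1/q-1}/20$. The bound $\ell\le21\max\{1,n/L\}$ completes the proof. □

## 5 Application to a constrained vector minimization problem

Consider $(P)$ on a reflexive Banach space $X$. Let $Y$ be a Hausdorff topological vector space ordered by a convex cone $Y_+\ne Y$, and fix $\varepsilon\in\operatorname{int}Y_+$. Let $f:X\to Y\cup\{+\infty_Y\}$ be proper and $Y_+$-convex, with $y^*\circ f$ lower semicontinuous for every $y^*$ in the dual cone $Y_+^*$. Let each $h_i$ be $Z_i^+$-convex with closed epigraph. Then the sets
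$$C_i:=\{x:h_i(x)\in-Z_i^+\}$$
are closed and convex.

A *weight* is a functional $y^*\in Y_+^*$ with $\langle y^*,\varepsilon\rangle=1$. For a feasible $\bar x\in\operatorname{dom}f$, let $S(y^*)$ be the splitting set of $\delta_{C_1},\dots,\delta_{C_{p-1}},y^*\circ f$ at $\bar x$, with $x^*=0$. It assigns one share to each constraint and one to the objective.

Weak and proper $\varepsilon$-efficiency are understood as in [5]. By the scalarization theorem of El Maghri [6] (see [5, Theorem 1]) and Theorem 1, $\bar x$ is weakly $\varepsilon$-efficient exactly when $S(y^*)\ne\emptyset$ for some weight. If $Y_+$ is pointed, the same holds for proper $\varepsilon$-efficiency with strictly positive weights.

**Theorem 7.** Fix $Y$, $Y_+$, $\varepsilon$, and a weight $y^*$. Theorems 4–6 remain true when $\mathcal S(n,p)$ is replaced by the class of nonempty sets $S(y^*)$ arising from problems $(P)$ on $\mathbb R^n$. The lower bounds hold for arbitrary constraint spaces $Z_i$. The realizations and upper bounds need only scalar affine constraints and a continuous objective.

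*Proof.* Every nonempty $S(y^*)$ belongs to $\mathcal S(n,p)$, which gives the lower bounds. All realizations above come from Lemma 4. In its notation, take $Z_i=\mathbb R$, $Z_i^+=\mathbb R_+$,
$$h_i(x):=\langle\phi_i,x\rangle-1,\qquad f(x):=k_p(x)\,\varepsilon .$$
The mapping $f$ is continuous and $Y_+$-convex, and $y^*\circ f=k_p$. Thus $S(y^*)$ is the set (3). □

We close with an example in which every admissible splitting requires limits.

**Example 1.** Let $p=3$, $X=\mathbb R^4$, $Y=\mathbb R$, $\varepsilon=1$, and $\bar x=0$. Put
$$C_1:=\{x:x_1\le1,\ x_3^2\le x_4\},\qquad C_2:=\{x:x_2\le1,\ x_4\le0\},$$
$$f(x):=x_3+\max\big\{-\tfrac23x_1-\tfrac16x_2-\tfrac16,\ -\tfrac12x_2-\tfrac12,\ -2x_1\big\}.$$
Here $X_0=\mathbb R^2\times\{0\}$. The restrictions to $X_0$ are the data of Lemma 4 with $\Phi$ the identity and
$$K=\big[(\tfrac23,\tfrac16,\tfrac16),\ (0,\tfrac12,\tfrac12)\big].$$
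By Lemma 3, the splitting set is exactly $K$. This is the segment used in the proof of (4). Hence every nonempty splitting set of three functions of one variable is at Euclidean Hausdorff distance at least $1/60$ from it.

Write $(k_1,k_2,k_3)=(\delta_{C_1},\delta_{C_2},f)$. Suppose that $x_i^*\in\partial_{\eta_i}k_i(0)$, $\sum_ix_i^*=0$, and $\eta\in\Delta$. At $\hat x=(1,1,0,0)$ we have $\sum_ik_i(\hat x)=-1$. The three inequalities $k_i(\hat x)\ge\langle x_i^*,\hat x\rangle-\eta_i$ must therefore be equalities, so $x_i^*\in\partial k_i(\hat x)$. The third coordinates of these subgradients are $0$, $0$, and $1$, a contradiction. Thus no splitting can be certified by approximate subgradients at $\bar x$ without a limit.

## 6 Conclusion

In a reflexive space, the admissible splittings of a tolerance among $p$ proper lower semicontinuous convex terms form a compact convex set. Exactly $p-1$ variables are needed to produce all such sets. For $p\ge3$ and $n\le p/2$, arbitrary convex data approximate them no better in order than affine constraints built from Kashin subspaces.

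Two questions are not settled here. For $p/2<n\le p-2$ we have the lower bound (4), but not the order of $\mathcal E_q(n,p)$. In vector problems our lower bounds concern a fixed weight, and we have not determined which unions of the sets $S(y^*)$ occur.
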